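\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathscr{Q}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\V}{\mathfrak{V}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the $q$-Order Ergodic Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the $q$-order ergodic Central Limit Theorem (CLT) of Pag\`es and Rey. That theorem describes the fluctuations of the weighted empirical measures of a decreasing step approximation of a Feller process, and leads to the rate $n^{q/(2q+1)}$. We let the test function depend on the step $\gamma$, replacing $f$ by $p(\gamma A)f$, where $A$ is the generator and $p$ is a polynomial. The decomposition into a martingale and a remainder is then a single telescoping sum, valid for arbitrary quadrature coefficients. The original statement, with its own weights and assumptions, is a special case. As an application, we obtain the CLT for schemes of weak order $q$ with any quadrature rule that is exact up to degree $q-1$.
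\end{abstract}

\section{Introduction}

In this paper, we revisit the rate at which a decreasing step scheme approximates an invariant distribution $\nu$ of a Feller process $(X_t)_{t\geqslant0}$ with generator $A$. The continuous time model is the theorem of Bhattacharya \cite{Bh}: if $X$ is stationary and ergodic and $f\in\mathcal D(A)$, then $T^{-1/2}\int_0^TAf(X_s)\,ds$ is asymptotically Gaussian with variance $-2\nu(fAf)$. Pag\`es and Rey \cite[Theorem 3.2]{PR} proved a discrete counterpart, in which $X$ is replaced by an approximation of weak order $q$ and the integral by a quadrature formula. Our aim is to simplify its proof.

Let us recall where this result comes from. Talay \cite{Ta} computed invariant distributions by averaging along one path of a constant step scheme. Lamberton and Pag\`es \cite{LP} removed the asymptotic bias by letting the steps decrease, and proved a CLT with rate $n^{1/3}$ for the Euler scheme. An abstract framework for the almost sure convergence of such averages is given in \cite{PR20}. For schemes of higher order, Mattingly, Stuart and Tretyakov \cite{MST} bounded the error of time averages through the Poisson equation, and Chen, Ding and Carin \cite{CDC} gave mean square bounds of order $n^{-2q/(2q+1)}$ with decreasing steps. Pag\`es and Panloup \cite{PP} reached comparable rates by multilevel extrapolation. None of these works contains the abstract $q$-order CLT, and the only proof of it that we know is the one in \cite{PR}.

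That proof has two long parts. The first \cite[Proposition 3.2]{PR} decomposes a quadrature sum into martingale increments and remainders, by two nested inductions on multiple sums. The second controls the remainders by a decomposition of the state space along random compact sets.

Our observation is that the martingale increments of \cite{PR} are ordinary one-step increments, taken not of $f$ but of a corrected function $p_e(\gamma A)f$. Here $e$ is the position of the step within a block of the quadrature. If one starts from the polynomials $p_e$, the decomposition has a two-line proof (Proposition \ref{prop:dec}) and needs no relation between the quadrature and the order $q$. The remainders are handled by one uniform bound and Ces\`aro's argument. The recursion of \cite{PR} is needed only to recognize the original statement as a special case. For this we write it with generating polynomials, which reduces its inner induction to a telescoping sum (Lemma \ref{lem:rec}).

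The tools are classical. Correcting a test function is the perturbed test function method (see \cite{Ku}), and the martingale approach to the CLT goes back to Gordin \cite{Go}. Encoding a quadrature by polynomials is standard for linear multistep methods \cite{Da}. The use of a martingale CLT together with Chow's theorem follows \cite{LP,PR}. These two martingale theorems are the only limit theorems that we quote.

Section \ref{sec:frame} fixes the framework. Section \ref{sec:rate} proves the CLT (Theorem \ref{th:main}) and deduces the theorem of Pag\`es and Rey (Corollary \ref{cor:PR}). Section \ref{sec:appl} gives explicit correctors at every order. We do not return to the verification of the assumptions for the Euler and Talay schemes, which is a separate part of \cite{PR}.

\section{Weighted empirical measures - The framework}\label{sec:frame}

\subsection{Notations}

The state space $E$ is a locally compact separable metric space. The generator $A$ has domain $\mathcal D(A)\subset\mathcal C_0(E)$, and $\nu$ is an invariant distribution. In Section \ref{sec:rate}, $A$ may also be any linear extension of the generator to Borel functions. We write $T_j(z)=\sum_{i=0}^jz^i/i!$, and $\Rightarrow$ denotes convergence in law.

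\subsection{Construction of the random measures}

Let $(\Q_\gamma)_{0<\gamma\leqslant\overline\gamma}$ be Markov kernels on $E$. Let $\gamma_n\in(0,\overline\gamma]$ satisfy $\gamma_n\to0$ and $\Gamma_n=\gamma_1+\dots+\gamma_n\to\infty$, and put $\gamma_0=0$. The scheme $Y_n=\overline X_{\Gamma_n}$ is adapted to a filtration $(\mathcal F_n)$, and the law of $Y_n$ given $\mathcal F_{n-1}$ is $\Q_{\gamma_n}(Y_{n-1},\cdot)$. We write $\E_n=\E[\,\cdot\mid\mathcal F_n]$. For a weight sequence $w$, we set
\[
H_{w,n}=\sum_{k=1}^nw_k,\qquad \nu^w_n=\frac1{H_{w,n}}\sum_{k=1}^nw_k\,\delta_{Y_{k-1}} .
\]

Fix an integer $m\geqslant1$, real numbers $c_0,\dots,c_m$ and $C\neq0$. The steps are grouped in blocks of length $m$, and $e_k=(k-1)\bmod m$ is the position of step $k$ in its block. We assume that, for $j\geqslant0$ and $k\geqslant1$,
\begin{equation}\label{eq:weights}
\gamma_{jm+1}=\dots=\gamma_{jm+m},\qquad \eta_k=C\big(c_{e_k}\gamma_k+\one_{e_k=0}\,c_m\gamma_{k-1}\big).
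\end{equation}
Thus $\eta$ comes from applying the rule $(c_0,\dots,c_m)$ on each block. The quantity we study is
\[
\Sigma_n=\frac1C\sum_{k=1}^n\eta_kAf(Y_{k-1})=\frac{H_{\eta,n}}{C}\,\nu_n^\eta(Af).
\]

\section{Rate of convergence - An approach by correctors}\label{sec:rate}

\subsection{Assumptions on the random measures}

\paragraph{Correctors.}
A \emph{corrector} is a family of real polynomials $p_{-1},p_0,\dots,p_{m-1}$ such that
\begin{equation}\label{eq:ends}
p_{-1}(z)=1,\qquad p_{m-1}(z)=1-c_mz .
\end{equation}
Fix a corrector and a test function $f$, and put $f_{\gamma,e}=p_e(\gamma A)f$. For $0\leqslant e<m$, define
\begin{equation}\label{eq:BR}
\begin{aligned}
Bf(x,y,\gamma,e)&=\Q_\gamma f_{\gamma,e}(x)-f_{\gamma,e}(y),\\
\mathcal Rf(x,\gamma,e)&=f_{\gamma,e-1}(x)+c_e\gamma Af(x)-\Q_\gamma f_{\gamma,e}(x).
\end{aligned}
\end{equation}
We suppose that the powers $A^jf$ involved exist and that the integrals converge absolutely. Along the scheme, we write
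\[
b_k=Bf(Y_{k-1},Y_k,\gamma_k,e_k),\qquad r_k=\mathcal Rf(Y_{k-1},\gamma_k,e_k).
\]
The Markov property gives $\E_{k-1}b_k=0$.

\paragraph{Weak approximation assumption $(\mathcal E)$.}
There are nonnegative functions $\tilde\eta$, $\delta$ and $G$, with $\delta(\gamma)\to0$ as $\gamma\to0$, and a function $\M f\in L^1(\nu)$, such that for all $x,\gamma,e$,
\begin{equation}\label{eq:E}
\big|\mathcal Rf(x,\gamma,e)-\tilde\eta(\gamma,e)\,\M f(x)\big|\leqslant\tilde\eta(\gamma,e)\,\delta(\gamma)\,G(x).
\end{equation}
The weights $\tilde\eta_k=\tilde\eta(\gamma_k,e_k)$ are bounded, $h_n:=H_{\tilde\eta,n}\to\infty$, and almost surely
\[
\nu_n^{\tilde\eta}(\M f)\to\nu(\M f),\qquad \sup_n\nu_n^{\tilde\eta}(G)<\infty .
\]

\paragraph{Growth assumption $(\mathcal{GC})$.}
Let $\rho\in[1,2]$, let $\epsilon_\X,\epsilon_{\mathcal{GC}}:\R_+\to\R_+$ be increasing, and let $g\geqslant0$ and $\V f\in L^1(\nu)$ be Borel functions. Put $\epsilon_k=\epsilon_\X(\gamma_k)$ and assume $a_n:=\sqrt{H_{\epsilon,n}}\to\infty$. There are square integrable martingale differences $\X_k$ such that
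\begin{gather}
\E_{k-1}\X_k^2=\epsilon_k\,\V f(Y_{k-1}),\qquad \nu_n^{\epsilon}(\V f)\to\nu(\V f)\quad\text{a.s.},\label{eq:var}\\
\forall t>0,\qquad a_n^{-2}\sum_{k=1}^n\E_{k-1}\big[\X_k^2\one_{|\X_k|>ta_n}\big]\to0\quad\text{in probability},\label{eq:lind}\\
\E_{k-1}|b_k-\X_k|^\rho\leqslant C_f\,\epsilon_{\mathcal{GC}}(\gamma_k)\,g(Y_{k-1}),\qquad
\sum_{k}\frac{\epsilon_{\mathcal{GC}}(\gamma_k)}{a_k^{\rho}}\,g(Y_{k-1})<\infty\quad\text{a.s.}\label{eq:chow}
\end{gather}
The finitely many indices at which a normalizing sequence vanishes are ignored.

\subsection{Convergence rate results}

We first recall the two martingale theorems that we use.

\begin{theorem}[{\cite[Theorem 2.18 and Corollary 3.1]{HH}}]\label{th:HH}
Let $(d_k)$ be adapted with $\E_{k-1}d_k=0$, and let $a_n\uparrow\infty$ be deterministic.
\begin{enumerate}[label=(\roman*)]
\item If $\rho\in[1,2]$ and $\sum_ka_k^{-\rho}\,\E_{k-1}|d_k|^\rho<\infty$ a.s., then $a_n^{-1}\sum_{k\leqslant n}d_k\to0$ a.s.
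\item If the $d_k$ are square integrable and satisfy the Lindeberg condition \eqref{eq:lind}, and if $a_n^{-2}\sum_{k\leqslant n}\E_{k-1}d_k^2$ tends in probability to a constant $\sigma^2$, then $a_n^{-1}\sum_{k\leqslant n}d_k\Rightarrow\mathcal N(0,\sigma^2)$.
\end{enumerate}
\end{theorem}

Conditional integrability is enough in (i). Indeed, one may multiply $d_k$ by the $\mathcal F_{k-1}$-measurable indicator that the $k$-th partial sum of the series is at most $K$, and then let $K\to\infty$.

\subsubsection*{The ergodic CLT}

\begin{proposition}\label{prop:dec}
For all $x_0,\dots,x_m\in E$ and $\gamma\in(0,\overline\gamma]$,
\[
\gamma\sum_{e=0}^mc_eAf(x_e)=f(x_m)-f(x_0)+\sum_{e=0}^{m-1}\big(Bf(x_e,x_{e+1},\gamma,e)+\mathcal Rf(x_e,\gamma,e)\big).
\]
\end{proposition}

\begin{proof}
The $e$-th term of the last sum is $c_e\gamma Af(x_e)+f_{\gamma,e-1}(x_e)-f_{\gamma,e}(x_{e+1})$. The differences telescope, and \eqref{eq:ends} gives $f_{\gamma,-1}=f$ and $f_{\gamma,m-1}=f-c_m\gamma Af$.
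\end{proof}

\begin{theorem}\label{th:main}
Assume \eqref{eq:weights}, and assume that $(\mathcal E)$ and $(\mathcal{GC})$ hold for some corrector. Let $f$ and $Af$ be bounded, as they are for every $f\in\mathcal D(A)$.
\begin{enumerate}[label=\textbf{\Alph*.}]
\item If $a_n/h_n\to\infty$, then $\Sigma_n/a_n\Rightarrow\mathcal N\big(0,\nu(\V f)\big)$.
\item If $a_n/h_n\to\hat l\in(0,\infty)$, then $\Sigma_n/a_n\Rightarrow\mathcal N\big(\hat l^{-1}\nu(\M f),\nu(\V f)\big)$.
\item If $a_n/h_n\to0$, then $\Sigma_n/h_n\to\nu(\M f)$ in probability, and almost surely if $\V f=0$.
\end{enumerate}
The boundedness of $f$ may be replaced by the condition
\begin{equation}\label{eq:bdry}
f(Y_n)/(a_n+h_n)\to0
\end{equation}
in probability (almost surely, for the last assertion of \textbf{C}).
\end{theorem}

\begin{proof}
Let $N=m\lfloor n/m\rfloor$. The sequences $a_n^2$ and $h_n$ tend to infinity and have bounded increments, so $a_N\sim a_n$ and $h_N\sim h_n$.

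\medskip\noindent\textbf{Step 1.}
Apply Proposition \ref{prop:dec} to $Y_{jm},\dots,Y_{jm+m}$ and sum over $0\leqslant j<N/m$. By \eqref{eq:weights}, the left-hand sides add up to $\Sigma_N+c_m\gamma_NAf(Y_N)$. Since $Af$ and the steps are bounded, this differs from $\Sigma_n$ by a bounded quantity. Hence
\begin{equation}\label{eq:sum}
\Sigma_n=f(Y_N)-f(Y_0)+\sum_{k=1}^Nb_k+\sum_{k=1}^Nr_k+O(1).
\end{equation}

\noindent\textbf{Step 2.}
By \eqref{eq:chow} and Theorem \ref{th:HH}(i), $\sum_{k\leqslant N}(b_k-\X_k)=o(a_n)$ a.s. By \eqref{eq:var}, \eqref{eq:lind} and Theorem \ref{th:HH}(ii),
\[
Z_n:=\frac1{a_n}\sum_{k=1}^N\X_k\Rightarrow\mathcal N\big(0,\nu(\V f)\big).
\]

\noindent\textbf{Step 3.}
For every fixed $K$, \eqref{eq:E} and $h_n\to\infty$ give
\[
\limsup_n\frac1{h_n}\sum_{k=1}^n\big|r_k-\tilde\eta_k\M f(Y_{k-1})\big|\leqslant\sup_{k>K}\delta(\gamma_k)\,\sup_n\nu_n^{\tilde\eta}(G).
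\]
The right-hand side tends to $0$ a.s.\ as $K\to\infty$. Therefore $\sum_{k\leqslant N}r_k=h_n\nu(\M f)+o(h_n)$ a.s.

\medskip
Inserting Steps 2 and 3 into \eqref{eq:sum}, we get
\[
\Sigma_n=a_nZ_n+h_n\,\nu(\M f)+f(Y_N)+o(a_n+h_n)\qquad\text{a.s.}
\]
The term $f(Y_N)$ is negligible by boundedness or by \eqref{eq:bdry}. Dividing by $a_n$ or $h_n$, Slutsky's lemma gives \textbf{A}, \textbf{B} and \textbf{C}. If $\V f=0$, then $Z_n=0$ a.s.\ by \eqref{eq:var}, which gives the almost sure assertion.
\end{proof}

\begin{remark}\label{rem:bdry}
The abstract setting of \cite{PR} defines $A$ on $\mathcal D(A)\subset\mathcal C_0(E)$, where \eqref{eq:bdry} is automatic. For an extension of $A$ to unbounded functions, this condition cannot simply be omitted. Take Brownian motion on $\R$, together with an isolated absorbing point $*$, so that $\nu=\delta_*$. Simulate it exactly from $0$ with $\gamma_k=k^{-1/2}$, $m=1$ and $(c_0,c_1)=(1,0)$. Let $f(x)=x$ and $f(*)=0$, so that $Af=0$. Then $(\mathcal E)$ and $(\mathcal{GC})$ hold with $\tilde\eta=\gamma^2$, $\M f=0$, $\X_k=b_k$, $\epsilon_\X(\gamma)=\gamma$ and $\V f\equiv1$. We are in case \textbf{A}, and yet $\Sigma_n=0$.
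\end{remark}

\subsection{The theorem of Pag\`es and Rey}

The statement in \cite{PR} concerns particular coefficients $c^q$ and particular functions $B_qf$, $\mathcal R_qf$, and it has a more elaborate form of \eqref{eq:E}. We check that both features are covered.

\paragraph{The recursion.}
In \cite{PR}, $B_qf(x,y,\gamma,e)$ is a linear combination of the terms $\gamma^j(\Q_\gamma A^jf(x)-A^jf(y))$, and $\mathcal R_qf(x,\gamma,e)$ is a linear combination of the terms $\gamma^jA^jf(x)$ and $\gamma^j\Q_\gamma A^jf(x)$. We record the coefficients in commuting indeterminates $S,z,Q$:
\begin{itemize}
\item in $P_q(S,z)$, the monomial $S^ez^j$ carries the coefficient of the $j$-th term of $B_qf(\cdot,e)$;
\item in $R_q(S,z,Q)$, the monomials $S^ez^j$ and $S^ez^jQ$ carry the coefficients of $\gamma^jA^jf$ and $\gamma^j\Q_\gamma A^jf$ in $\mathcal R_qf(\cdot,e)$.
\end{itemize}
A shift of $e$ is a multiplication by $S$, and replacing $f$ by $\gamma Af$ is a multiplication by $z$. No commutation between $\Q_\gamma$ and $A$ is involved. We also write $c^q=\sum_ec^q_eS^e$.

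The construction starts from block length $m_1=1$ and
\[
c^1=1,\qquad P_1=1,\qquad R_1=1+z-Q .
\]
At order $q\geqslant2$, the lower orders being given, one chooses a block length $m=m_q$ (this is $\mathscr C(q)-1$ in \cite{PR}) and real parameters $\lambda_k^h$. Put $J=1+S+\dots+S^{m-1}$ and
\[
L(S,z)=\sum_{\substack{k\geqslant0,\ l\geqslant1\\k+l<m}}\frac{\lambda_k^l+\dots+\lambda_k^{m-1-k}}{(q+l)!}\,S^kz^l,\qquad
K=\frac{L(S,z)-L(S,S-1)}{z-(S-1)} .
\]
The condition $\lambda\in\boldsymbol\lambda^q$ of \cite{PR} asks for polynomials $\theta_l(S)$ of degree at most $m-m_l$, with $\theta_q=1$, such that
\begin{equation}\label{eq:theta}
\theta_1=\frac J{q!}+L(S,S-1),\qquad c^{l+1}\theta_{l+1}=\frac J{(q-l)!}+(S^{m_l}-1)\theta_l\quad(1\leqslant l<q).
\end{equation}
Here $\theta_l$ has coefficient vector $\zeta^{q,q+1-l}$. The relations with $l\leqslant q-2$ are the linear systems $M^{q,p}\zeta^{q,p-1}=N^{q,p}(\zeta^{q,p})$ of \cite{PR}, and the relation with $l=q-1$ defines $c^q$. The definitions of $B_q$ and $\mathcal R_q$ become
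\begin{equation}\label{eq:PR}
\begin{aligned}
P_q&=J-z^qK-\sum_{l=1}^{q-1}z^{q-l}\theta_lP_l,\\
R_q&=J(T_q-Q)+z^qL-z^qKR_1-\sum_{l=1}^{q-1}z^{q-l}\theta_lR_l .
\end{aligned}
\end{equation}
For comparison with \cite{PR}, the Taylor remainder $\tilde{\mathcal R}_j$ used there is encoded by $Q-T_j$, so $J(T_q-Q)+z^qL$ is the first line of the definition of $\mathcal R_q$. The terms in $K$ are the binomial sums, because the quotient of $z^l-(S-1)^l$ by $z-(S-1)$ is $\sum_{i<l}z^i(S-1)^{l-1-i}$. The sums over $l$ are the last two lines of each definition.

\begin{lemma}\label{lem:rec}
Write $P_q=\sum_ep_e(z)S^e$ and put $p_{-1}=1$. Then $(p_e)$ is a corrector for $c^q$, and the functions \eqref{eq:BR} are $B_qf$ and $\mathcal R_qf$.
\end{lemma}

\begin{proof}
Let $D_q=(Q-S)P_q+R_q$. We show by induction that
\begin{equation}\label{eq:D}
D_q=zc^q+1-S^{m_q}.
\end{equation}
This is clear for $q=1$. For $q\geqslant2$, we have $KD_1=L(S,z)-L(S,S-1)$, so \eqref{eq:PR} and the value of $\theta_1$ give
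\[
D_q=J(T_{q-1}-S)+z^q\theta_1-\sum_{l=1}^{q-1}z^{q-l}\theta_lD_l .
\]
By the induction hypothesis and \eqref{eq:theta},
\[
z^{q-l}\theta_lD_l=z^{q-l+1}c^l\theta_l-z^{q-l}c^{l+1}\theta_{l+1}+J\frac{z^{q-l}}{(q-l)!}.
\]
These terms add up to $z^q\theta_1-zc^q+J(T_{q-1}-1)$. Hence $D_q=zc^q+J(1-S)$, which is \eqref{eq:D}.

By induction in \eqref{eq:PR}, $P_q$ and $R_q$ have degree less than $m$ in $S$. The coefficient of $S^m$ in \eqref{eq:D} therefore gives $p_{m-1}=1-c^q_mz$. For $e<m$, it follows from \eqref{eq:D} that the coefficient of $S^e$ in $R_q$ is $p_{e-1}+c^q_ez-Qp_e$. This is the formula for $\mathcal Rf$ in \eqref{eq:BR}. The formula for $Bf$ is the definition of $P_q$.
\end{proof}

For instance, $q=2$ gives the trapezoidal rule with $p_0=1-z/2$. For $q=3$ and $\lambda=0$ we get Simpson's rule, with $p_0=1-2z/3+z^2/6$ and $p_1=1-z/3$.

\paragraph{The error bound.}
In place of $\delta(\gamma)G(x)$, assumption $\mathcal E_q$ of \cite{PR} has a finite sum
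\[
\Lambda(x,\gamma)=\sum_ig_i(x)\,\tilde\E\big[\tilde\Lambda_i(x,\gamma)\big].
\]
Here $g_i\geqslant0$ and $\sup_n\nu_n^{\tilde\eta}(g_i)<\infty$ a.s. The $\tilde\Lambda_i\geqslant0$ are random functions on an auxiliary probability space, with $\tilde\E[\sup_{x,\gamma}\tilde\Lambda_i]<\infty$. Each of them satisfies almost surely one of the following conditions.
\begin{enumerate}[label=\textbf{\Roman*)}]
\item As $\gamma\to0$, $\tilde\Lambda_i(\cdot,\gamma)\to0$ uniformly on compact sets; and for some random $\underline\gamma>0$, $\sup_{\gamma\leqslant\underline\gamma}\tilde\Lambda_i(x,\gamma)\to0$ as $x\to\infty$.
\item As $\gamma\to0$, $g_i\tilde\Lambda_i(\cdot,\gamma)\to0$ uniformly on $E$.
\end{enumerate}

\begin{lemma}\label{lem:err}
We have $\Lambda(x,\gamma)\leqslant\delta(\gamma)G(x)$, where $G=\sum_i(1+g_i)$ and $\delta(\gamma)\to0$ as $\gamma\to0$.
\end{lemma}

\begin{proof}
Condition \textbf{I} says that $\tilde\Lambda_i$ is small off a compact set and, for small $\gamma$, also on it. So in both cases $u_i=\tilde\Lambda_i\,g_i/(1+g_i)$ tends to $0$ uniformly on $E$, almost surely. By dominated convergence, $\tilde\E[u_i(x_j,t_j)]\to0$ for all sequences $x_j\in E$ and $t_j\to0$. Take $\delta(\gamma)=\max_i\sup_x\tilde\E[u_i(x,\gamma)]$.
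\end{proof}

\paragraph{The statement.}
The remaining requirements of $\mathcal E_q$ in \cite{PR} are that $\tilde\eta_k$ decreases, that $h_n\to\infty$, and that $\nu_n^{\tilde\eta}(\M_qf)\to\nu(\M_qf)$ a.s. The assumptions $\mathcal{GC}_{Q,q}$ and $\mathcal{SW}_{\mathcal{GC},\gamma}$ of \cite{PR} are \eqref{eq:var}--\eqref{eq:chow} for $B=B_q$, with conditioning on $Y_{k-1}$ instead of $\mathcal F_{k-1}$.

A few indices are printed inconsistently in \cite{PR}, and we read them as its proofs use them. The block length is $m_q$, also where $q-1$ is printed, and the convolutions in \eqref{eq:PR} run over their full ranges. The weight $\tilde\eta_k$ goes with the position $e_k$. The series in \eqref{eq:chow} contains $g(Y_{k-1})$; for non-increasing steps, its convergence follows from that of the printed series, which has $g(Y_k)$.

\begin{corollary}[{\cite[Theorem 3.2]{PR}}]\label{cor:PR}
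Let $q\geqslant1$ be such that $\boldsymbol\lambda^q$ is not empty, and let the steps and weights satisfy \eqref{eq:weights} with $m=m_q$ and $c=c^q$. Assume $\mathcal E_q$, $\mathcal{GC}_{Q,q}$ and $\mathcal{SW}_{\mathcal{GC},\gamma}$ for a class $F\subset\mathcal D(A)$. Then \textbf{A}, \textbf{B} and \textbf{C} hold for every $f\in F$, with $\M=\M_q$. For an extension of $A$, the same is true when $Af$ is bounded and \eqref{eq:bdry} holds as in Theorem \ref{th:main}.
\end{corollary}

\begin{proof}
Lemma \ref{lem:rec} provides the corrector and Lemma \ref{lem:err} gives $(\mathcal E)$. Only the conditioning in $(\mathcal{GC})$ remains. Take i.i.d.\ uniform variables $U_k$ independent of the scheme. Replace $\X_k$ by the $U_k$-quantile of its conditional law given $(Y_{k-1},Y_k)$, and let $\mathcal F_k=\sigma(Y_0,\dots,Y_k,U_1,\dots,U_k)$. The new law of $(Y_k,\X_k)$ given $\mathcal F_{k-1}$ is the old law given $Y_{k-1}$, so $(\mathcal{GC})$ holds. The scheme is unchanged, and Theorem \ref{th:main} applies.
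\end{proof}

\section{Application - Schemes of weak order $q$}\label{sec:appl}

To use Theorem \ref{th:main}, one does not have to solve \eqref{eq:theta}. Let $c_0,\dots,c_m$ be any rule such that
\begin{equation}\label{eq:exact}
\sum_{e=0}^mc_e\,\pi(e)=\int_0^m\pi(t)\,dt\qquad\text{for every polynomial $\pi$ of degree less than $q$}.
\end{equation}
The Newton--Cotes rule with $m=\max(q-1,1)$ is an example, for every $q$.

\begin{theorem}\label{th:appl}
Assume \eqref{eq:weights} and \eqref{eq:exact}, and let $f\in\mathcal D(A^{q+1})$. Put $\tilde\eta_k=\gamma_k^{q+1}$ and suppose that $h_n\to\infty$. Assume also the following.
\begin{enumerate}[label=(\roman*)]
\item There are $\mathfrak Df\in L^1(\nu)$, $G\geqslant0$ and $\delta(\gamma)\to0$ such that, for $0\leqslant j\leqslant q+1$,
\[
\big|\big(\Q_\gamma-T_{q+1-j}(\gamma A)\big)A^jf-\one_{j=0}\,\gamma^{q+1}\mathfrak Df\big|\leqslant\gamma^{q+1-j}\delta(\gamma)\,G .
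\]
\item Almost surely, $\sup_n\nu_n^{\tilde\eta}(G)<\infty$, and $\nu_n^{\tilde\eta}(\varphi)\to\nu(\varphi)$ for $\varphi=\mathfrak Df$ and $\varphi=A^{q+1}f$.
\item $(\mathcal{GC})$ holds with $\Q_{\gamma_k}f(Y_{k-1})-f(Y_k)$ in place of $b_k$, with $\epsilon_\X(\gamma)=\gamma$, $\epsilon_{\mathcal{GC}}(\gamma)=\gamma^\rho$ and $g\geqslant1$.
\end{enumerate}
Then \textbf{A}, \textbf{B} and \textbf{C} hold with $a_n=\sqrt{\Gamma_n}$ and $\nu(\M f)=-\nu(\mathfrak Df)$.
\end{theorem}

\begin{remark}
Take $\gamma_k=\lceil k/m\rceil^{-\xi}$ with $0<\xi<1/(q+1)$. Since $\sum_ec_e=m$, we have $H_{\eta,n}/C\sim\Gamma_n$. The normalization of $\nu_n^\eta(Af)$ is thus of order
\[
\Gamma_n/\max(a_n,h_n)\asymp n^{\min(q\xi,\,(1-\xi)/2)}.
\]
The best choice is $\xi=1/(2q+1)$, which falls under \textbf{B} and gives $n^{q/(2q+1)}$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:appl}]
By \eqref{eq:exact}, there is a real number $\kappa$ such that
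\[
\exp(mz)-z\sum_{e=0}^mc_e\exp(ez)=1+m\kappa z^{q+1}+O(z^{q+2}).
\]
Starting from $p_{m-1}=1-c_mz$, define polynomials $p_e=\sum_{j\leqslant q+1}p_{e,j}z^j$ downwards by
\[
p_{e-1}\equiv\exp(z)\,p_e-c_ez-\kappa z^{q+1}\pmod{z^{q+2}},\qquad e=m-1,\dots,0 .
\]
Unrolling this relation and using the definition of $\kappa$ gives $p_{-1}=1$. So $(p_e)$ is a corrector, and $p_{e,0}=1$ for every $e$. The same relation reads $p_{e-1}+c_ez=\sum_jp_{e,j}z^jT_{q+1-j}(z)-\kappa z^{q+1}$, so that
\[
\mathcal Rf(\cdot,\gamma,e)=-\kappa\gamma^{q+1}A^{q+1}f-\sum_{j=0}^{q+1}p_{e,j}\,\gamma^j\big(\Q_\gamma-T_{q+1-j}(\gamma A)\big)A^jf .
\]
By (i) and (ii), $(\mathcal E)$ holds with $\M f=-\mathfrak Df-\kappa A^{q+1}f$ and a constant multiple of $G$. Moreover $\nu(A^{q+1}f)=0$, because $\nu$ is invariant and $A^qf\in\mathcal D(A)$.

Finally, the functions $A^jf$ are bounded, so $b_k$ differs from $\Q_{\gamma_k}f(Y_{k-1})-f(Y_k)$ by at most a constant times $\gamma_k$. Hence (iii) gives $(\mathcal{GC})$ with a larger $C_f$, and Theorem \ref{th:main} applies.
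\end{proof}

\end{document}
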